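# Gradient Descent with Large Learning Rates Escapes Narrow Traps of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

A large learning rate is commonly believed to carry gradient descent (GD) past narrow local minima. Mohtashami, Jaggi and Stich formalized this for landscapes that are one-point strongly convex outside a single region. They require that region to be a sharp bowl far from the global minimum. We allow any finite number of such regions, called traps, and assume only derivative bounds inside them. If the traps are narrow enough, then for most placements GD with a large constant learning rate converges linearly to the global minimum from every point outside a set of Hausdorff dimension at most $1/2$. The required ratio of step length to trap width is exponential in the dimension $d$, and we prove that this is necessary. At a ratio of order $2^{d/2}$, one smooth trap can hold an attracting cycle for every placement. We also give a deterministic, dimension-free theorem for nondegenerate traps with the exact curvature threshold.

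## 1 Introduction

Neural networks are often trained with learning rates above the range covered by classical convergence theory. One explanation of their success is that narrow minima cannot hold long steps, so the iterates move on to a wider minimum. Linear stability analysis supports the first half of this explanation. The second half is harder, since a trajectory that leaves a minimum may settle on a cycle or wander forever.

Mohtashami, Jaggi and Stich [1, Theorem 1] give a setting for the whole explanation. Outside a region $M$, the objective is $L$-smooth and $\mu$-one-point strongly convex (OPSC) towards the global minimum $x_\star$. Inside $M$, it is $\mu^\dagger$-OPSC towards a local minimum $x^\dagger$. The region is so far from $x_\star$ that GD cannot return after leaving it. The conclusion is that small learning rates can lead to $x^\dagger$, while learning rates $2/\mu^\dagger<\gamma\le\mu/L^2$ lead to $x_\star$ almost surely.

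These hypotheses leave no room for a barrier between the two minima. Indeed, no differentiable function satisfies them (Proposition 5), so the theorem has to be read as allowing the gradient to jump at the boundary of $M$. A smooth barrier brings saddles or maxima, together with places where the GD map collapses volume. These can create attracting cycles. With several traps, or without the distance assumption, a trajectory can also be thrown uphill and fall back arbitrarily often.

We prove almost sure convergence in the presence of all these effects. Our contributions are:

- Proving almost sure global convergence, with a linear rate and a bound on the dimension of the exceptional set, for any number of narrow, randomly placed traps of arbitrary shape.
- Showing that the threshold on step length over trap width for this guarantee is $e^{\Theta(d)}$.
- Extending the theorem of [1] to fixed smooth landscapes with many traps, with no dependence on $d$ and no loss in the threshold $2/\gamma$.

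## 2 Related Work

Several works restrict the possible limits of GD. Lee et al. [2] show that small learning rates almost surely avoid strict saddles. Ahn et al. [3] and Crăciun and Ghoshdastidar [4] exclude convergence to minima sharper than $2/\gamma$ when the GD map is nonsingular. Bolte et al. [5] show that, for almost every learning rate and initialization, the Hessian at a limit has its spectrum in $[0,2/\gamma]$. These results leave open whether a limit exists, which is the question we address.

Large learning rates can in fact produce stable oscillations [6] and fractal convergence regions [7]. Kong and Tao [8] study objectives with fine-scale roughness and relate the resulting chaos to a stochastic iteration. Our traps have the same scaling as their roughness, but they are localized, and we show that the chaos is transient. MacDonald and Vidal [9] analyze large steps near a manifold of flat minima. Global guarantees based on gradient noise appear in [10, 11], whereas our iteration is deterministic. To our knowledge, [1] remains the closest result on deterministic escape followed by global convergence.

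We borrow several ideas. Randomly perturbing an adversarial instance is the approach of smoothed analysis [12]. Coding trajectories by the nondegenerate solutions of a limiting equation comes from the anti-integrable limit [13]. Lemma 2(a) is an elementary case of Yomdin's quantitative Sard theorem [14], and Lemma 3 is a version of a classical result of Bowen and Ruelle [15]. We prove both for completeness. Condition (a) of Theorem 3 resembles the strong Morse property of [16]. Our lower bound uses the simulation of machines by smooth maps [17] and shifts of dyadic grids with an odd denominator [18].

## 3 Main Results

**Escaping From Traps of Arbitrary Shape.** We add $N$ bumps to an OPSC function. Each has radius about $r$ and curvature at most $\Lambda$, so its slope is at most $G=\Lambda r$. An adversary chooses the shapes, which may contain many minima, saddles and plateaus. Each bump is then randomly shifted, rotated and rescaled. The relevant quantity is $\gamma\Lambda=\gamma G/r$, the ratio of step length to trap width.

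**Theorem 1 (Informal).** *There is a constant $C$, independent of the shapes and, for fixed $G$, of $r$, such that the following holds. If $C/\Lambda\le\gamma\le\mu/L^2$, then for most placements GD converges linearly to $x_\star$ from all points outside a set of dimension at most $1/2$.*

The range of learning rates has the same form as in [1]. Theorem 2 of [1] also allows an arbitrary bad region, but it only bounds the probability of entering that region. Here GD succeeds almost surely even when it is initialized inside a trap.

**Necessity of Exponential Narrowness.** The constant $C$ is exponential in $d$. This cannot be avoided.

**Theorem 2 (Informal).** *For $\gamma\Lambda$ as large as $2^{d/2}$, there is a single smooth shape that captures an open set of initializations for every placement.*

The trap reads its own placement from the iterates, one binary digit at a time, and uses the digits to cancel the instability in each coordinate. If an exponentially small failure probability is acceptable, a dimension-free value of $\gamma\Lambda$ suffices (Proposition 4).

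**Escaping From Nondegenerate Traps.** When trajectories cannot return to a trap, as in [1], a condition at the nearly stationary points removes both the randomness and the dependence on $d$.

**Theorem 3 (Informal).** *Suppose GD cannot jump between traps or return to one it has left. If the Hessian has no eigenvalue in $[0,2/\gamma]$ at the nearly stationary points of the traps, then, apart from countably many $\gamma$, GD converges to $x_\star$ almost surely.*

## 4 Theoretical Analysis

GD is the iteration $x_{t+1}=g(x_t)$, where $g(x)=x-\gamma\nabla f(x)$. We write $\mathcal L$ for Lebesgue measure, $B$ and $\bar B$ for open and closed balls, and $\omega_d=\mathcal L(B(0,1))$. Derivatives are measured in operator norm.

**Definition 1.** A function $f$ is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. It is *$\mu$-OPSC* towards $x_\star$ on a set if $\langle\nabla f(x),x-x_\star\rangle\ge\mu\|x-x_\star\|^2$ on that set.

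At a point where this inequality holds and $\|\nabla f(x)\|\le L\|x-x_\star\|$, expanding the square gives

$$\|g(x)-x_\star\|\le\rho\|x-x_\star\|,\qquad \rho:=\sqrt{1-2\gamma\mu+\gamma^2L^2}.\tag{1}$$

We have $\rho<1$ for $0<\gamma<2\mu/L^2$, and $\rho\le1-\gamma\mu/2$ for $\gamma\le\mu/L^2$.

**Definition 2 (Shape).** A *shape* is a $C^2$ function $\phi:\mathbb R^d\to\mathbb R$ that vanishes outside $B(0,1)$ and whose Hessian is 1-Lipschitz and has norm at most 1.

Every shape satisfies $\|\nabla\phi\|\le1$ and $|\phi|\le1/2$. Every compactly supported function with a Lipschitz Hessian is a rescaled shape.

**Definition 3 (Landscape with traps).** Let $f_0$ be $L$-smooth and $\mu$-OPSC towards $x_\star$ on $\mathbb R^d$, with $0<\mu<L$. Given shapes $\phi_1,\dots,\phi_N$ and $\Lambda>0$, set

$$f(x)=f_0(x)+\sum_{i=1}^N\Lambda r_i^2\,\phi_i\!\left(\frac{Q_i^\top(x-c_i)}{r_i}\right).\tag{2}$$

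The *traps* are $M_i=\bar B(c_i,r_i)$, and $M=\bigcup_iM_i$. In a *random placement*, $c_i$ is uniform in a given ball $B(\bar c_i,\sigma)$, $Q_i$ is a uniform orthogonal matrix, and $r_i$ is uniform in $[r/2,r]$, all independently. We assume that the balls $\bar B(\bar c_i,\sigma+r)$ lie in $\{D\le\|x-x_\star\|\le R\}$ for some $D>0$.

For such a landscape we write

$$K=\gamma\Lambda,\qquad G=\Lambda r,\qquad \vartheta=1-\frac\mu L,$$

$$A=\max\left\{1,\frac{2G}{\vartheta\mu\min\{D,\sigma\}}\right\},\qquad \beta=\left(\frac{R+G/L}{D}\right)^{2L/(\vartheta\mu)}.$$

The constants $A$ and $\beta$ do not depend on $d$, $\gamma$ or the shapes. They stay fixed when the traps are narrowed at fixed slope $G$.

### 4.1 Escaping From Traps of Arbitrary Shape

Let $\gamma\le\mu/L^2$. Then $g_0(x)=x-\gamma\nabla f_0(x)$ is a bijection. Consider a trajectory that goes from $M_i$ to $M_j$ with $k\ge0$ iterates outside $M$ in between. Because the traps are narrow, it must start where $\nabla\phi_i$ is close to

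$$v_{ijk}:=\frac{Q_i^\top\big(g_0(c_i)-g_0^{-k}(c_j)\big)}{Kr_i}.$$

We call these vectors *resonances*. The case $i=j$, $k=0$ corresponds to nearly stationary points of $f$. The other cases describe jumps and returns.

For $0<\eta\le1$, call $v$ *$\eta$-regular* for $\phi$ if all eigenvalues of $\nabla^2\phi(y)$ exceed $\eta$ in absolute value whenever $\|\nabla\phi(y)-v\|\le\eta^2$. Let $n_\phi(v)$ be the number of solutions of $\nabla\phi(y)=v$. Our key lemma is deterministic and is proved in Appendix A.

**Lemma 1.** *Suppose the traps are disjoint, every $v_{ijk}$ is $\eta$-regular for $\phi_i$, and $\sum_{i,j,k}n_{\phi_i}(v_{ijk})\le m$. Suppose $K>4\beta/\eta^2$, and put $E=K\eta/(2\beta)$. For $n\ge1$, let $S_n$ be the set of points of $M$ that have at least $n$ later iterates in $M$. Then $S_n$ is covered by at most $m^n$ sets of diameter at most $2rE^{-n}$.*

The next lemma shows that these hypotheses usually hold, whatever the shapes are. Its proof is in Appendix B.

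**Lemma 2.**

*(a) For every shape $\phi$, the vectors that are not $\eta$-regular form a compact subset of $\bar B(0,2)$ of measure at most $12^d\eta\,\omega_d$. Moreover, $n_\phi$ vanishes outside $\bar B(0,1)$ and $\int n_\phi\le\omega_d$.*

*(b) For a random placement, all $i,j$, and every measurable $Z\subset\bar B(0,2)$,*

$$\sum_{k\ge0}\Pr[v_{ijk}\in Z]\le10A^{d+1}\,\mathcal L(Z)/\omega_d.$$

Together they give the main theorem, proved in Appendix C.

**Theorem 1 (Formal).** *Let $f$ be as in Definition 3, with arbitrary shapes. Let $0<\delta<1$ and $H=N^2(12A)^{d+1}/\delta$. Fix a learning rate*

$$\frac{2\beta H^3}{\Lambda}\le\gamma\le\frac{\mu}{L^2},$$

*and put $E=\gamma\Lambda/(2\beta H)\ge H^2$. With probability at least $1-\delta$ over the placement, the following hold.*

1. *The point $x_\star$ is the unique global minimizer of $f$.*
2. *The set of points from which GD does not converge to $x_\star$ has Hausdorff dimension at most $\log H/\log E\le1/2$.*
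3. *If $V$ is the number of times $t\ge0$ with $x_t\in M$, then*
$$\|x_t-x_\star\|\le e^{-\gamma\mu(t-2AV)/2}\,\|x_0-x_\star\|\quad\text{for all }t.$$
*If $x_0$ is uniform on any $W\subset\bar B(x_\star,R)$ with $\mathcal L(W)>0$, then for $n\ge1$,*
$$\Pr_{x_0}[V>n]\le\frac{\omega_d(\beta r)^d}{\gamma L\,\mathcal L(W)}\,E^{-nd/2}.$$

Thus each visit to a trap delays the convergence bound by at most $2A$ iterations. By part 2, even a random initialization on a line segment succeeds almost surely. As $r\to0$ with $G$, $\gamma$ and $\delta$ fixed, the dimension bound is $O(1/\log(1/r))$.

Small learning rates behave differently. For disjoint traps and $\gamma\le1/(L+\Lambda)$, every strict local minimum retains an open set of initializations. When $G$ is large enough, there are shapes that produce such a minimum in every trap. Appendix G proves both facts and shows that some placements must be excluded in Theorem 1.

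### 4.2 Necessity of Exponential Narrowness

The following theorem is proved in Appendix D.

**Theorem 2 (Formal).** *There are absolute constants $c_0>0$ and $d_0$ with the following property. Let $d\ge d_0$, $f_0(x)=\frac12\|x\|^2$, $N=1$, $0<\gamma<1$ and $d^7\le\gamma\Lambda\le2^{d/2}$. There is a $C^\infty$ shape, depending only on $d$, $\gamma$ and $\Lambda$, such that for every placement with $\|c_1\|\le c_0\Lambda r_1$, GD on (2) has an attracting periodic orbit in the interior of $M_1$.*

To compare the two theorems, take

$$L=D=1,\qquad \mu=\gamma=\sigma=\tfrac12,\qquad \|\bar c_1\|=2,\qquad R=3,\qquad G=5/c_0.$$

Every possible placement then satisfies $\|c_1\|\le c_0\Lambda r_1$. If $\gamma\Lambda\ge C^d$ for a suitable absolute constant $C$, Theorem 1 gives almost sure convergence for every shape and at least half of the placements. If $\gamma\Lambda=2^{d/2}$, almost sure convergence fails for some shape and all placements. The threshold is therefore $e^{\Theta(d)}$.

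Below this threshold failure is possible, but it is unlikely from a prescribed start. The proof is in Appendix C.

**Proposition 4.** *In Definition 3, let $4\beta/\Lambda\le\gamma\le\mu/L^2$. Fix $i$ and $y\in\bar B(0,1)$, and start GD at $c_i+r_iQ_iy$. The probability over the placement that GD does not converge to $x_\star$ is at most $11N^2A\,(4\beta A/K)^d$.*

### 4.3 Escaping From Nondegenerate Traps

We now turn to a fixed landscape. We first record why the hypotheses of [1] must change for smooth objectives. The proof is in Appendix G.

**Proposition 5.** *Let $f$ be differentiable on $\mathbb R^d$, with distinct local minima $x^\dagger$ and $x_\star$. There is no set $M$ such that $f$ is OPSC towards $x^\dagger$ on $M$ and towards $x_\star$ outside $M$.*

In a smooth trap, the points that never leave may form a Cantor set. The next lemma, proved in Appendix E, controls that set.

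**Lemma 3.** *Let $g:\mathbb R^d\to\mathbb R^d$ have a locally Hölder derivative. Let $S$ be compact with $g(S)\subset S$. If all singular values of $Dg$ exceed 1 on $S$, then $\mathcal L(S)=0$.*

**Theorem 3 (Formal).** *Let $f$ have a locally Hölder Hessian. Let $M_1,\dots,M_N$ be disjoint compact sets with union $M$, and let $D_i=\operatorname{dist}(x_\star,M_i)>0$. Outside $M$, suppose that $f$ is $\mu$-OPSC towards $x_\star$ and $\|\nabla f(x)\|\le L\|x-x_\star\|$. Let $0<\gamma<2\mu/L^2$, and suppose that for every $i$ and $x\in M_i$:*

*(a) if $\gamma\|\nabla f(x)\|\le\operatorname{diam}M_i$, then $\nabla^2f(x)$ has no eigenvalue in $[0,2/\gamma]$;*

*(b) $g(x)\notin M\setminus M_i$ and $\rho\|g(x)-x_\star\|<D_i$.*

*Unless $\gamma$ lies in a countable set determined by $f$, GD converges to $x_\star$ from almost every point. If $N=1$ and $\gamma\|\nabla^2f\|<1$ outside $M$, no value of $\gamma$ needs to be excluded.*

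The proof is in Appendix F. For $N=1$, condition (b) is the estimate that [1] derives from its distance assumption. Condition (a) replaces $\gamma>2/\mu^\dagger$. It concerns only nearly stationary points and permits many minima, saddles and maxima. Its constant is optimal, because a minimum with spectrum in $(0,2/\gamma)$ attracts an open set. Appendix H gives an example in every dimension.

## 5 Future Work

Our lower bound settles the exponential order in $d$ but not its base. We do not know whether the exponential dependence of $\beta$ on $L/\mu$ is needed. At fixed slope our traps have depth $O(r)$ and are narrow in every direction. Deep traps and long thin valleys, which may be closer to the landscapes of neural networks, need further ideas.

## 6 Conclusion

For most placements, narrowness alone lets GD with a large learning rate leave all traps for good and reach the global minimum. No convexity inside the traps is needed, and repeated returns are allowed. For arbitrary shapes the required narrowness is exponential in the dimension. For nondegenerate traps without returns, the classical threshold $2/\gamma$ suffices.

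## A Proof of Lemma 1

In Appendices A–C we translate so that $x_\star=0$. The OPSC property gives $\nabla f_0(0)=0$ and $f_0(x)\ge f_0(0)+\mu\|x\|^2/2$. By (1), $\|g_0(x)\|\le(1-\gamma\mu/2)\|x\|$. Since $1-\gamma L\ge\vartheta>0$, the contraction principle shows that $g_0$ is a bijection, and

$$(1-\gamma L)\|x-x'\|\le\|g_0(x)-g_0(x')\|\le2\|x-x'\|.\tag{3}$$

We also have

$$\|x\|\le R+G/L\ \text{ and }\ g_0^k(x)\in M\quad\Longrightarrow\quad(1-\gamma L)^{-k}\le\beta.\tag{4}$$

Indeed, the hypothesis gives $D\le e^{-k\gamma\mu/2}(R+G/L)$, and $(1-\gamma L)^{-k}\le e^{k\gamma L/\vartheta}$.

**Returns occur near resonances.** For $x\in M_i$ put $y=Q_i^\top(x-c_i)/r_i$. As the traps are disjoint,

$$g(x)=g_0(x)-Kr_iQ_i\nabla\phi_i(y).\tag{5}$$

In particular $\|g(x)\|\le R+\gamma G\le R+G/L$. Suppose the next iterate in $M$ is $T(x)=g_0^k(g(x))\in M_j$. By (3) and (4), $\|g(x)-g_0^{-k}(c_j)\|\le\beta r\le2\beta r_i$. Also,

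$$Kr_iQ_i\big(\nabla\phi_i(y)-v_{ijk}\big)=\big(g_0(x)-g_0(c_i)\big)-\big(g(x)-g_0^{-k}(c_j)\big).$$

Hence

$$\|\nabla\phi_i(y)-v_{ijk}\|\le(2+2\beta)/K\le4\beta/K.\tag{6}$$

This estimate uses only the disjointness of the traps.

**Each resonance has finitely many branches.** Let $\Phi=\nabla\phi_i$ and $U=B(v_{ijk},\eta^2)$. The derivative $D\Phi$ vanishes outside the unit ball, so regularity forces $\Phi^{-1}(U)$ into that ball. Thus $\Phi:\Phi^{-1}(U)\to U$ is a proper local diffeomorphism. If its domain is nonempty, it is a covering map.

Since $U$ is a ball, $\Phi^{-1}(U)$ consists of $n_{\phi_i}(v_{ijk})$ sheets, each mapped diffeomorphically onto $U$. Each inverse has derivative of norm at most $1/\eta$ on the convex set $U$. So for $y,y'$ in the same sheet,

$$\|\Phi(y)-\Phi(y')\|\ge\eta\|y-y'\|.\tag{7}$$

**Each branch expands.** By (6) and $4\beta/K<\eta^2$, the point $y$ associated with $x\in S_1$ lies in one of these sheets. Label $x$ by $(i,j,k)$ and that sheet. There are at most $m$ labels. If $x$ and $x'$ have the same label, then (3), (4), (5) and (7) give

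$$\|T(x)-T(x')\|\ge\beta^{-1}(K\eta-2)\|x-x'\|\ge E\|x-x'\|,$$

where we used $K\eta>4$.

Group the points of $S_n$ by the labels of $x,T(x),\dots,T^{n-1}(x)$. There are at most $m^n$ groups. The map $T^n$ sends each group into one trap and expands its distances by at least $E^n$. Each group therefore has diameter at most $2rE^{-n}$. ∎

## B Proof of Lemma 2

**Part (a).** Let $Y$ be the compact set of $y\in\bar B(0,1)$ at which $\nabla^2\phi(y)$ has an eigenvalue in $[-\eta,\eta]$. It contains the unit sphere, where $\nabla\phi=0$. The non-regular vectors are therefore exactly those within $\eta^2$ of $\nabla\phi(Y)$. They form a compact subset of $\bar B(0,2)$.

Take a maximal $\eta$-separated subset of $Y$. It has at most $(3/\eta)^d$ points. At each such point $y'$, choose a unit vector $e$ with $\|\nabla^2\phi(y')e\|\le\eta$. If $\|y-y'\|\le\eta$ and $\|v-\nabla\phi(y)\|\le\eta^2$, Taylor's formula gives

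$$\|v-\nabla\phi(y')\|\le2\eta,\qquad|\langle e,v-\nabla\phi(y')\rangle|\le\eta^2+\eta^2+\tfrac12\eta^2\le3\eta^2.$$

So $v$ lies in a cylinder of volume $6\eta^2\omega_{d-1}(2\eta)^{d-1}$. The unit ball contains a double cone of volume $2\omega_{d-1}/d$, so $\omega_{d-1}\le d\omega_d/2$. The total volume of the cylinders is at most

$$3\cdot6^d\eta\,\omega_{d-1}\le\tfrac32d\,6^d\eta\,\omega_d\le12^d\eta\,\omega_d.$$

Finally, $\|\nabla\phi\|\le1$, and the area formula gives $\int n_\phi=\int|\det\nabla^2\phi|\le\omega_d$.

**Part (b).** Put $z_k=g_0^{-k}(c_j)$. By (1), $\|z_{k+1}\|-\|z_k\|\ge\gamma\mu D/2$. Hence

$$\text{a ball of radius }t\text{ contains at most }1+\frac{4t}{\gamma\mu D}\text{ of the points }z_k.\tag{8}$$

*Case $i=j$.* Condition on $c_i$, and put $b_k=\|g_0(c_i)-z_k\|/(\gamma G)$. Since $\|z_k\|\ge\|c_i\|\ge\|g_0(c_i)\|+\gamma\mu D/2$, we have $b_k\ge1/A$.

The vector $v_{iik}$ has a uniform direction and an independent length $b_kr/r_i$. This length has density $2b_k/s^2$ for $s\in[b_k,2b_k]$. The density of $v_{iik}$ is therefore at most $2/(d\omega_db_k^d)\le2A^d/\omega_d$.

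The event $v_{iik}\in Z$ requires $b_k\le2$. By (8), this holds for at most $1+8G/(\mu D)\le5A$ values of $k$. The bound follows.

*Case $i\ne j$.* Condition on $c_j$, $Q_i$ and $r_i$. By (3), the point $g_0(c_i)$ lies in a fixed ball of radius $2\sigma$ and has a density $p\le1/(\omega_d\vartheta^d\sigma^d)$. The density of $v_{ijk}$ at $v$ is $(Kr_i)^d\,p(z_k+Kr_iQ_iv)$. By (8) and $Kr_i\le\gamma G$, its sum over $k$ is at most

$$\frac1{\omega_d}\left(\frac{\gamma G}{\vartheta\sigma}\right)^d\left(1+\frac{8\sigma}{\gamma\mu D}\right)\le\frac1{\omega_d}\left(A^d+A^{d-1}\frac{8G}{\vartheta\mu D}\right)\le\frac{5A^d}{\omega_d}.$$

Here we used $\gamma\le1/\mu$. ∎

## C Proofs of Theorem 1 and Proposition 4

Two given traps meet with probability at most $(2r/\sigma)^d$. Since $2r/\sigma=2\gamma G/(K\sigma)\le A/K$,

$$\Pr[\text{two traps meet}]\le N^2(A/K)^d.\tag{9}$$

**Proof of Theorem 1.** Take $\eta=1/H$ and $m=H$. Then $K\ge2\beta H^3>4\beta/\eta^2$. We bound the probability that another hypothesis of Lemma 1 fails.

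- By Lemma 2, some resonance is non-regular with probability at most $10N^2A^{d+1}12^d/H$.
- By Lemma 2, $\mathbb E\sum_{i,j,k}n_{\phi_i}(v_{ijk})\le10N^2A^{d+1}$. So the sum exceeds $H$ with probability at most $10N^2A^{d+1}/H$.
- By (9), two traps meet with probability at most $N^2A^d/H$.

The total is at most $N^2(12A)^{d+1}/H=\delta$. Fix a placement to which Lemma 1 applies.

*Part 1.* Outside $M$ we have $f=f_0$. On $M$ we have $f\ge f_0(0)+(\mu D^2-Gr)/2$, and

$$Gr=\frac{\gamma G^2}K\le\frac{\mu D^2A^2}{4K}<\mu D^2.$$

*Part 2.* A trajectory with finitely many iterates in $M$ converges to 0 by (1). Every other trajectory starts in $\bigcup_kg_0^{-k}(S_\infty)$, where $S_\infty=\bigcap_nS_n$. For $s>\log H/\log E$ we have $H^n(2rE^{-n})^s\to0$. Lemma 1 thus bounds the Hausdorff dimension of $S_\infty$ by $\log H/\log E$. Lipschitz images and countable unions preserve this bound.

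*Part 3.* A step from outside $M$ multiplies the norm by at most $1-\gamma\mu/2$. By (5), a step from $M$ multiplies it by at most

$$1-\frac{\gamma\mu}2+\frac{\gamma G}D\le e^{-\gamma\mu/2+\gamma\mu A}.$$

This proves the first inequality.

By Lemma 1, the isodiametric inequality and $H\le E^{d/2}$, we have $\mathcal L(S_n)\le\omega_dr^dE^{-nd/2}$. If $x_0\in W$ and $V>n$, then $x_0\in g_0^{-k}(S_n)$, where $k$ is the time of the first visit to $M$. By (4), $(1-\gamma L)^{-k}\le\beta$. The map $g_0^{-k}$ multiplies measure by at most $(1-\gamma L)^{-kd}$. Over the admissible $k$, these factors form a geometric series with sum at most $\beta^d/(\gamma L)$. This proves the second inequality. ∎

**Proof of Proposition 4.** Suppose the traps are disjoint and GD does not converge to 0. Then it has a later iterate in $M$. By (6), some $v_{ijk}$ lies in $\bar B(\nabla\phi_i(y),4\beta/K)\subset\bar B(0,2)$. By Lemma 2(b), this has probability at most $10NA^{d+1}(4\beta/K)^d$. Adding (9) gives the claim. ∎

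## D Proof of Theorem 2

In the coordinates $y=Q_1^\top(x-c_1)/r_1$, GD becomes

$$y\mapsto(1-\gamma)y-K\nabla\phi(y)+z,\qquad z=-\gamma Q_1^\top c_1/r_1.\tag{10}$$

The placement enters only through $z$, and $\|z\|\le c_0K$.

Let $a=1/20$, let $P=2^s$ for an integer $s\ge1$, and let $J=2ds+1$. Assume for now that

$$J^3\le P,\qquad 2JdP\le2^d.\tag{11}$$

We construct one function $\Theta=K\phi$ that works for all $\|z\|\le aP/2$. The value of $P$ is chosen at the end.

**States.** A state is a tuple of integers $q=(j,i,\ell,n)$ with

$$0\le j<J,\qquad1\le i\le d,\qquad0\le\ell\le s,\qquad0\le n<2^\ell.$$

Here $j$ is a shift, $i$ is the coordinate being read, and $n$ holds the $\ell$ digits read so far. There are at most $2JdP\le2^d$ states.

By comparing volumes, a maximal $\frac25$-separated subset of $\bar B(0,\frac45)$ has at least $2^d$ points. Assign a different point $p_q$ of this subset to each state. The balls $B(p_q,4a)$ are disjoint and lie in the unit ball.

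For $b\in\{0,1\}$, define the successor $q^b=(j,i,\ell+1,2n+b)$ when $\ell<s$. When $\ell=s$, put $q^0=q^1=(j,i+1,0,0)$, where $d+1$ is read as 1.

**Encoding.** Put $t_{ij}(z)=z_i/(aP)+\frac12+j/J$. This lies in $[0,2)$ when $\|z\|\le aP/2$. Define an affine bijection $U_q$ of $\mathbb R^d$ by

$$U_q(z)_i=a\big(2^\ell t_{ij}(z)-2n-1\big),\qquad U_q(z)_{i'}=z_{i'}/P\quad(i'\ne i).$$

Its linear part $\Delta_q$ is diagonal, with entry $2^\ell/P$ in position $i$ and $1/P$ elsewhere. Define

$$F_{q,b}(u)=p_{q^b}+U_{q^b}\big(U_q^{-1}(u)\big)-U_q^{-1}(u).$$

This map does not depend on $z$, and for every $z$,

$$F_{q,b}\big(U_q(z)\big)+z=p_{q^b}+U_{q^b}(z).\tag{12}$$

The linear part of $F_{q,b}$ is $\Gamma_q=(\Delta_{q^b}-I)\Delta_q^{-1}$. It is diagonal, does not depend on $b$, and has norm at most $P$. If $\ell=s-1$, its $i$-th diagonal entry is zero.

The vector $U_q^{-1}(0)$ is a multiple of $e_i$ of norm at most $2aP$. Its image under $U_{q^b}$ equals $a(1-2b)e_i$ if $\ell<s$, and has norm at most $3a$ if $\ell=s$. Hence $\|F_{q,b}(0)\|\le2P$.

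The difference $w_q=F_{q,1}-F_{q,0}$ is a constant vector. It equals $p_{q^1}-p_{q^0}-2ae_i$ if $\ell<s$, and 0 otherwise. In both cases $\|w_q\|\le2$.

**The shape.** Fix a smooth function $\zeta$ that is 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. Set

$$\Psi_q(u)=\langle F_{q,0}(0),u\rangle+\tfrac12u^\top\Gamma_qu+\zeta(4Ju_i/a)\,\langle w_q,u\rangle.$$

Then $\nabla\Psi_q=F_{q,0}$ where $u_i<-a/(4J)$, and $\nabla\Psi_q=F_{q,1}$ where $u_i>a/(4J)$. If $\ell=s$, both identities hold everywhere. On the unit ball, $\Psi_q$ and its first three derivatives are $O(P+J^3)=O(P)$, with absolute constants.

Fix a smooth function $\chi$ that is 1 on $(-\infty,4a^2]$ and 0 on $[16a^2,\infty)$. The first three derivatives of $u\mapsto\chi(\|u\|^2)$ have operator norms bounded independently of $d$. Define

$$\Theta(y)=\sum_q\chi\big(\|y-p_q\|^2\big)\left[\frac{1-\gamma}2\|y\|^2-\Psi_q(y-p_q)\right].$$

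The summands vanish outside disjoint balls. So $\|\nabla^2\Theta\|\le C_0P$ and $\|\nabla^3\Theta\|\le C_0P$ for an absolute constant $C_0\ge1$. Thus $\phi=\Theta/K$ is a shape whenever $C_0P\le K$. On $B(p_q,2a)$, the map (10) is

$$y\mapsto\nabla\Psi_q(y-p_q)+z.\tag{13}$$

**Choosing a shift.** Fix $z$ with $\|z\|\le aP/2$. For given $i$ and $\ell<s$, the $J$ numbers $2^\ell t_{ij}(z)$ are equally spaced modulo 1, because $J$ is odd. At most one of them is at distance less than $1/(2J)$ from $\mathbb Z$. There are only $ds<J$ pairs $(i,\ell)$. Hence some $j$ satisfies

$$\operatorname{dist}\big(2^\ell t_{ij}(z),\mathbb Z\big)\ge\frac1{2J}\quad\text{for all }i\text{ and all }\ell<s.\tag{14}$$

**The cycle.** Call a state with this $j$ *consistent* if $2^\ell t_{ij}(z)-2n\in[0,2)$. Each pair $(i,\ell)$ has exactly one consistent state. For such a state put $y_q=p_q+U_q(z)$. Since $\|U_q(z)\|\le a+a/2<2a$, formula (13) holds near $y_q$.

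If $\ell<s$, then (14) gives $|U_q(z)_i|\ge a/(2J)$. Let $b=1$ if this coordinate is positive and $b=0$ otherwise. Then $q^b$ is consistent, and $\nabla\Psi_q=F_{q,b}$ near $U_q(z)$. The same holds for $\ell=s$ with either $b$.

By (12), GD maps $y_q$ to $y_{q^b}$. It is affine near $y_q$ with linear part $\Gamma_q$. The points $y_q$ therefore form a cycle of length $d(s+1)$.

The matrices $\Gamma_q$ along the cycle are diagonal, and for each $i$ one of them has a zero in position $i$. Their product is zero. So the return map is constant near each point of the cycle, and the cycle attracts a neighborhood of itself.

**Parameters.** Choose the power of two $P$ with $K/(2C_0)<P\le K/C_0$, and put $c_0=a/(4C_0)$. Then $\|z\|\le c_0K\le aP/2$. From $d^7\le K\le2^{d/2}$ we get $J\le d^2+1$ and $d^7/(2C_0)<P\le2^{d/2}$. Thus (11) holds for all large $d$. ∎

## E Proof of Lemma 3

Assume $S\neq\emptyset$. By compactness and the inverse function theorem, there are $\lambda>1$ and $a>0$ such that for all $x\in S$:

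1. $\|g(u)-g(u')\|\ge\lambda\|u-u'\|$ for $u,u'\in B(x,2a)$;
2. $g(B(x,t))\supset B(g(x),\lambda t)$ for $t\le2a$;
3. $\log|\det Dg|$ is Hölder on $B(x,2a)$, uniformly in $x$.

**The set $S$ has empty interior.** Otherwise, by compactness, it contains a ball $B(x,t)$ of maximal radius $t>0$. Let $w\in B(g(x),\lambda t)$. Divide the segment from $g(x)$ to $w$ into $n$ equal parts, with $t/n\le2a$. Property 2 gives successive preimages of the division points, starting at $x$, each less than $t/n$ from the previous one. They all lie in $B(x,t)\subset S$, so $w\in S$. Thus $S$ contains a ball of radius $\lambda t$, a contradiction.

By continuity, it follows that $b:=\min_{x\in S}\mathcal L(B(x,a)\setminus S)>0$.

**Holes occur at every scale.** Let $B_n(x,t)$ be the open ball for the metric $\max_{0\le l\le n}\|g^l(u)-g^l(x)\|$. Let $x\in S$ and $t\le2a$. By properties 1 and 2, $g^n$ maps $B_n(x,t)$ diffeomorphically onto $B(g^n(x),t)$. Moreover, $\|g^l(u)-g^l(x)\|\le\lambda^{l-n}t$ for $u\in B_n(x,t)$ and $l\le n$. By property 3, $|\det Dg^n|$ varies on $B_n(x,2a)$ by at most a factor $C$ that is independent of $n$ and $x$.

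If $g^n(u)\notin S$, then $u\notin S$. Changing variables gives

$$\mathcal L\big(B_n(x,a)\setminus S\big)\ge b'\,\mathcal L\big(B_n(x,2a)\big),\qquad b'=\frac{b}{C\omega_d(2a)^d}.$$

Take a maximal $2a$-separated subset of $S$ in this metric. The corresponding balls $B_n(x,a)$ are disjoint, and the balls $B_n(x,2a)$ cover $S$. Summing over them gives

$$b'\mathcal L(S)\le\mathcal L\{u:0<\operatorname{dist}(u,S)\le a\lambda^{-n}\}.$$

The right side tends to zero as $n\to\infty$. ∎

## F Proof of Theorem 3

Let $X_i$ be the set of points whose whole trajectory lies in $M_i$. It is compact and $g(X_i)\subset X_i$. On $X_i$ we have $\gamma\|\nabla f\|\le\operatorname{diam}M_i$. By (a), all eigenvalues of the symmetric matrix $Dg=I-\gamma\nabla^2f$ exceed 1 in absolute value there. Lemma 3 gives $\mathcal L(X_i)=0$.

Let $Z_\gamma=\{x:\det(I-\gamma\nabla^2f(x))=0\}$. Each $x$ lies in at most $d$ of these sets. For any ball $B$ and any finite set of learning rates, we thus have $\sum_\gamma\mathcal L(Z_\gamma\cap B)\le d\,\mathcal L(B)$. So $Z_\gamma$ is null for all but countably many $\gamma$. (Exceptional learning rates are also discarded in [5].) For the remaining $\gamma$, the map $g$ is a local diffeomorphism outside a null set, so preimages of null sets are null. Almost every trajectory therefore avoids $\bigcup_iX_i$ and leaves every trap it enters.

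Suppose $x_t\in M_i$ and $x_{t+1}\notin M_i$. By (b), $x_{t+1}\notin M$. By (1) and (b), $\|x_{t+2}-x_\star\|<D_i$. The distance to $x_\star$ then decreases until another trap $M_j$ is entered, and that trap has $D_j<D_i$. Hence there are at most $N$ stays in traps. After the last one, (1) gives linear convergence.

If $N=1$, a trajectory can fail only if its first iterate in $M$ lies in $X_1$. We then need only preimages under the restriction of $g$ to $\mathbb R^d\setminus M$. This restriction is a local diffeomorphism when $\gamma\|\nabla^2f\|<1$ there. ∎

The last paragraph also covers the setting of [1] with a gradient jump and $\gamma L<1$. There $\|g(x)-x^\dagger\|\ge(\gamma\mu^\dagger-1)\|x-x^\dagger\|$ on $M$, so $X_1\subset\{x^\dagger\}$ and Lemma 3 is not needed.

## G Discussion about the Assumptions

**Proof of Proposition 5.** Suppose such a set $M$ exists. Let $h(t)=f(x^\dagger+t(x_\star-x^\dagger))$. For $0<t<1$, we have $h'(t)>0$ if the corresponding point lies in $M$, and $h'(t)<0$ otherwise. So $h'$ never vanishes on $(0,1)$. By Darboux's theorem it has constant sign. Then $h$ is strictly monotone on $[0,1]$, and one endpoint is not a local minimum. ∎

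**Small learning rates.** Let $f$ be $L'$-smooth, let $\gamma\le1/L'$, and let $x^\dagger\ne x_\star$ be a strict local minimum. For small $a>0$, the minimum $b$ of $f$ on $\{a\le\|x-x^\dagger\|\le2a\}$ exceeds $f(x^\dagger)$. A step does not increase $f$ and at most doubles the distance to $x^\dagger$. So the nonempty open set $B(x^\dagger,a)\cap\{f<b\}$ is mapped into itself. For disjoint traps in (2), we may take $L'=L+\Lambda$.

**The traps can contain local minima.** For a small absolute constant $\alpha>0$, the function $\phi(y)=-\alpha(1-\|y\|^2)_+^4$ is a shape. It is strongly convex on $\bar B(0,\frac14)$ and has its minimum at 0. Suppose the traps are disjoint and $G\ge CLR$ for a large absolute constant $C$. Then $\Lambda\ge CL$, so $f$ is strongly convex on $\bar B(c_i,r_i/4)$. Since $\|\nabla f_0\|\le LR$ on this ball, $\nabla f$ points outward on its boundary. Each trap therefore contains a strict local minimum.

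**Some placements must be excluded.** Let $f_0=\frac12\|x\|^2$, and let $\nabla\phi$ equal a constant $v\ne0$ near the origin. If $c_1=-\Lambda r_1Q_1v$, then $c_1$ is a local minimum of $f$ with Hessian $I$. It attracts GD for every $\gamma<2$, however narrow the trap is, and it persists for nearby placements. Thus Theorem 1 cannot hold with $\delta=0$.

## H Toy Example

We verify Theorem 3 on an explicit function. Let $\psi(s)=-\alpha(1-s^2)_+^4$, with $\alpha$ chosen so that $\max\psi'=3/2$. For a unit vector $c$, let

$$f(x)=\tfrac12\|x\|^2+r\,\psi\big(\|x-c\|/r\big),\qquad M=\bar B(c,r).$$

Take $Cr\le\gamma<1$ for a large absolute constant $C$. Then $x_\star=0$, $L=\mu=1$ and $\rho=1-\gamma$.

Write $s=\|x-c\|/r$. The Hessian has radial eigenvalue $1+\psi''(s)/r$ and tangential eigenvalues $1+\psi'(s)/(rs)$. On $[0,1]$ we have $\psi''(s)=8\alpha(1-s^2)^2(1-7s^2)$. The equation $\psi'(s)=1-rs$ has a solution in $(0,1/\sqrt7)$, and $(1-rs)c$ is then a strict local minimum.

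For (a), suppose $x\in M$ and $\gamma\|\nabla f(x)\|\le2r$. Then $|\psi'(s)-1|\le3r/\gamma\le1/4$. Since $\psi''$ vanishes only where $\psi'\in\{0,3/2\}$, every eigenvalue has absolute value at least $b/r-1$ for an absolute constant $b>0$. This exceeds $2/\gamma$ when $C$ is large.

For (b), every $x\in M$ satisfies $\|g(x)\|\le1+r+\gamma/2$. Hence $\rho\|g(x)\|<1+r-\gamma/2\le1-r$.

So in every dimension, GD converges to the global minimum almost surely for every $\gamma\in[Cr,1)$. By Appendix G, small learning rates remain near the local minimum from an open set of initializations.
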